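# Optimal Non-Iterative Distributed MPC with Bounded Packets: A Quasi-Tree Dichotomy for Linear-Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the networks on which non-iterative distributed model predictive control (DMPC) with bounded packets can exactly match the best controller with unlimited packets and the same delays. The subsystems are linear, dynamically decoupled and unconstrained. They have independent zero-mean disturbances and references, and a finite-horizon quadratic cost coupled along the links. Each link has a known delay of one or two steps. Packets are real vectors, all processing is continuous, and packet size is counted in trajectories of the coupled output. For a family of graphs of bounded degree, a fixed packet size suffices for all models and delay assignments if and only if the graphs have bounded bottleneck constant, that is, are uniformly quasi-trees. For unit delays, the same criterion holds in families closed under removal of subsystems. Multi-lane and multi-neighbor platoons thus admit exactly optimal DMPC with packets independent of their length, whereas a ring needs a number of trajectories proportional to its size. With unit delays, exchanging only the optimized plans suffices for all models if and only if every block of the graph is complete.

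## I. Introduction

Vehicle platoons and formations are often controlled over channels that allow one exchange between neighbors per sampling period. Non-iterative parallel DMPC is designed for this situation. Every subsystem optimizes against presumed trajectories of its neighbors, usually their previous plans, and then transmits its own plan [2]–[4]. Liu and Ozguner [1] observed that the resulting law depends on the presumed trajectories as well as on the state, and they studied its convergence with compatibility constraints and a switched cost. Their observation raises a design question. Can the presumed trajectories be chosen so that this architecture loses nothing, while the packets stay bounded as the network grows?

The natural benchmark is the best controller subject to the same delays. Its computation is a team problem [5], [6], solved for linear-quadratic systems on general graphs by Lamperski and Lessard [7]. Their implementation passes vectors indexed by balls of the graph, each as large as the joint state of the ball, so the messages grow with the network. Kashyap and Lessard [8] treat decoupled subsystems with one common end-to-end delay, and note that transmissions can be summed on multitrees. Static quadratic problems on trees can also be solved by finitely many local exchanges [9]. These works do not determine which graphs with cycles permit bounded messages.

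This note gives that characterization for unconstrained linear-quadratic problems. Let $\kappa(\mathcal G)$ be the number of coupled-output trajectories per packet that continuous protocols need for exact optimality, in the worst case over models and over link delays in $\{1,2\}$. Let $\beta(\mathcal G)$ be the bottleneck constant and $d_{\max}$ the maximum degree. We prove

$$
(\beta/3)^{1/3}\le\kappa\le L\,3^{L},\qquad L=(d_{\max}+1)^{10\beta+4}.
$$

Neither bound involves the number of subsystems or the horizon. The scheme behind the upper bound solves the usual local DMPC problem on a shrinking horizon, with new packets and presumed trajectories. The lower bound covers all continuous protocols, including nonlinear ones and network coding. For unit delays we also show that plans alone suffice exactly when $\beta=0$.

Several tools are borrowed. Lemma 1 is a form of the noise decomposition in [7]. The fronts of Section III-A adapt the layering partitions of [13]. Dimension counting for real-valued messages is classical [14], and congesting a shortcut with many long paths is a device from [15]. The parity argument in Theorem 2 follows [16], [17]. The extraction of new information from neighbors' reports on trees of cliques was used for social learning by Li and Tan [10].

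Section II formulates the problem. Section III gives the scheme and the lower bounds. Section IV evaluates them on examples, and Section V concludes.

### Notations

We write $\|x\|_Q^2=x^\top Qx$, and $e_s$ is a coordinate vector. The graph $\mathcal G=(V,E)$ is connected and undirected, with $M\ge2$ vertices, neighbor sets $\mathcal N^i$ and hop distance $d$. A cycle is *isometric* if distances along it equal distances in $\mathcal G$.

## II. Preliminaries

### A. Spatially Decoupled Systems

Subsystem $i\in V$ obeys

$$
x^i_{t+1}=A^i_tx^i_t+B^i_tu^i_t+w^i_t,\qquad t=0,\dots,T-1. \tag{1}
$$

Its trajectory is $z^i=(x^i_0,\dots,x^i_T,u^i_0,\dots,u^i_{T-1})$. Let $\mathcal Z^i_t$ be the space of disturbance-free trajectories with zero initial state and zero inputs before time $t$. These spaces decrease with $t$ and equal $\{0\}$ for $t\ge T$. The cost is

$$
J=\sum_{i\in V}\|z^i-r^i\|_{Q_i}^2+\sum_{\{i,j\}\in E}\|C_{ij}z^i-C_{ji}z^j\|^2. \tag{2}
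$$

Here $r^i$ is a private reference, such as an obstacle-avoidance maneuver. The vector $C_{ij}z^i\in\mathbb R^\nu$ is the *coupled-output trajectory*. It is the part of the plan of $i$ that conventional DMPC needs to send to $j$. The stage and terminal penalties of [1] have the form (2).

**Assumption 1.**

(a) Each $Q_i\succeq0$ is positive definite on $\mathcal Z^i_0$.

(b) We have $r^i=\sum_{t=0}^Tr^i_t$. At time $t$, subsystem $i$ observes the *news* $\xi^i_t=(w^i_{t-1},r^i_t)$, where $w^i_{-1}=x^i_0$. The vectors $\xi^i_t$ are independent, have zero mean and are square integrable.

(c) A packet sent over $\{i,j\}$ at time $t$ is available at time $t+\delta_{ij}$, where $\delta_{ij}=\delta_{ji}\in\{1,2\}$. The model and the delays are known at design time.

Let $D(i,j)$ be the least total delay of a route from $i$ to $j$, so that $d\le D\le2d$. "Shortest" will refer to $d$ and "fastest" to $D$.

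**Definition 1 (Bottleneck constant).** $\beta(\mathcal G)$ is the least integer such that, for every shortest path and every vertex $v$ on it, every path with the same ends passes within distance $\beta(\mathcal G)$ of $v$.

This is a version of Manning's bottleneck property. A family has bounded $\beta$ exactly when its members are uniformly quasi-isometric to trees [11], [12], although we do not use this fact.

We have $\beta=0$ exactly when every block (maximal 2-connected subgraph or bridge) is complete. Indeed, in that case each interior vertex of a shortest path separates its ends. Otherwise some block contains two vertices at distance two, and no vertex separates them.

### B. Distributed Model Predictive Control

At time $t$, subsystem $i$ holds presumed trajectories $\hat y^{ji}_t\in\mathbb R^\nu$ and solves

$$
\min_z\ \Big\|z-\sum_{\tau\le t}r^i_\tau\Big\|_{Q_i}^2+\sum_{j\in\mathcal N^i}\|C_{ij}z-\hat y^{ji}_t\|^2. \tag{3}
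$$

The minimum is over trajectories that agree with its states up to time $t$ and its earlier inputs, and that follow (1) without disturbances afterwards. The minimizer $p^i_t$ is its *plan*. It applies the input that the plan prescribes for time $t$.

Whatever is transmitted, subsystem $i$ knows at most

$$
\mathcal I^i_t=\{\xi^s_\tau:\ \tau+D(s,i)\le t\}.
$$

Inputs are *admissible* if each $u^i_t$ is a square-integrable function of $\mathcal I^i_t$. They are *optimal* if they minimize $\mathbb EJ$ among admissible inputs.

**Definition 2 (Width).** In a *protocol of width $k$*, each subsystem sends each neighbor one vector in $\mathbb R^{k\nu}$ per step. Its packets and inputs are continuous functions of its own news and the packets received so far. Let $\kappa(\mathcal G)$ be the least integer $k$ such that every problem on $\mathcal G$ satisfying Assumption 1 has an optimal protocol of width $k$. Define $\kappa_1(\mathcal G)\le\kappa(\mathcal G)$ in the same way with all delays equal to one.

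Some regularity is needed in this definition, since one real number could otherwise encode any vector.

Call $\sigma=(s,\tau)$ a *source* and write $\xi_\sigma=\xi^s_\tau$. Let $\omega_\sigma$ be the zero-input response of the network to $w^s_{\tau-1}$, which vanishes outside subsystem $s$. Let $J_\sigma$ be (2) with $r^s$ replaced by $r^s_\tau$ and the other references by zero. The *response* to $\sigma$ is

$$
z_\sigma=\arg\min\big\{J_\sigma(z):\ z^v\in\omega^v_\sigma+\mathcal Z^v_{\tau+D(s,v)}\ \text{for all }v\big\}. \tag{4}
$$

It is unique and linear in $\xi_\sigma$. Its output on an ordered link $(a,b)$ is $y^{ab}_\sigma=C_{ab}z^a_\sigma$.

**Lemma 1.** Under Assumption 1, the optimal trajectory is almost surely unique and equals $z^*=\sum_\sigma z_\sigma$. It is generated by (3) with

$$
\hat y^{ji}_t=\sum_{\sigma:\ \tau+D(s,i)\le t}y^{ji}_\sigma, \tag{5}
$$

and then $p^i_t=\sum_{\sigma:\ \tau+D(s,i)\le t}z^i_\sigma$.

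*Proof.* The trajectory $z^*$ satisfies (1) and has admissible inputs. The gradient $g^i$ of $J$ with respect to $z^i$ at $z^*$ is the sum of the corresponding gradients $g^i_\sigma$ of $J_\sigma$ at $z_\sigma$. By (4), $g^i_\sigma\perp\mathcal Z^i_{\tau+D(s,i)}$. Conditioning on $\mathcal I^i_t$ retains the sources with $\tau+D(s,i)\le t$ and removes the others. Hence

$$
\mathbb E[g^i\mid\mathcal I^i_t]\perp\mathcal Z^i_t. \tag{6}
$$

Any admissible trajectory is $z^*+h$ with $h^i=\sum_th^i_t$, where $h^i_t\in\mathcal Z^i_t$ is a function of $\mathcal I^i_t$. By (6), the term of $\mathbb EJ(z^*+h)$ linear in $h$ vanishes. The quadratic term is at least $\sum_i\mathbb E\|h^i\|_{Q_i}^2$. This proves optimality and uniqueness.

Suppose inductively that the inputs before time $t$ are those of $z^*$. The feasible set of (3) is then $p+\mathcal Z^i_t$, where $p=\mathbb E[z^{i*}\mid\mathcal I^i_t]$. With (5), the gradient of (3) at $p$ is the vector in (6). Thus $p^i_t=p$, and the applied input is $u^{i*}_t$. ∎

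## III. Main Results

### A. DMPC with Front Packets

To compute (5) with small packets, we add together the responses to sources that are indistinguishable from the region they have yet to cross.

**Definition 3 (Front and relay).** For $s\ne i$, take the connected component containing $i$ of the subgraph induced by $\{v:D(s,v)\ge D(s,i)\}$. The *front* $f=f_{s,i}$ is the function

$$
f(v)=D(s,v)-D(s,i)
$$

on this component, which is denoted by $V_f$. Its boundary $\partial f$ consists of the ordered links $(a,b)$ with $a\notin V_f$ and $b\in V_f$. Let $\mathcal F^i$ be the set of distinct fronts $f_{s,i}$, $s\ne i$.

A neighbor $j$ of $i$ is a *candidate* if $D(s,i)=D(s,j)+\delta_{ij}$. The *relay* of $s$ to $i$ is the candidate with least $\delta_{ij}$, with ties broken by index.

**Lemma 2.**

(i) There are matrices $\Lambda^f_t$ such that, whenever $f=f_{s,i}$ and $t=\tau+D(s,i)$,

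$$
(z^v_\sigma)_{v\in V_f}=\Lambda^f_t\,(y^{ab}_\sigma)_{(a,b)\in\partial f}.
$$

(ii) Let $s\ne j$ and $i\in\mathcal N^j$. The front $g=f_{s,j}$ determines whether $j$ is the relay of $s$ to $i$. If it is, then $g$ determines $f=f_{s,i}$, and $V_f\subseteq V_g$.

*Proof.* (i) Note that $s\notin V_f$. In (4), fix the trajectories outside $V_f$ at their optimal values. The remaining ones minimize

$$
\sum_{v\in V_f}\|z^v\|_{Q_v}^2+\sum_{\substack{\{a,b\}\in E\\ a,b\in V_f}}\|C_{ab}z^a-C_{ba}z^b\|^2+\sum_{(a,b)\in\partial f}\|y^{ab}_\sigma-C_{ba}z^b\|^2
$$

over $z^v\in\mathcal Z^v_{t+f(v)}$. This problem is strictly convex. Its solution is a linear function of the boundary outputs, with a matrix depending only on $f$ and $t$.

(ii) The vertex $j$ is a candidate exactly when $i\in V_g$ and $g(i)=\delta_{ij}$. In that case, any candidate $j'$ with $\delta_{ij'}\le\delta_{ij}$ satisfies $D(s,j')\ge D(s,j)$ and is adjacent to $i$. It therefore lies in $V_g$, where it is recognized by $g(j')+\delta_{ij'}=g(i)$. So $g$ identifies every candidate that could be preferred to $j$. Finally, $V_f$ is the component of $i$ in $\{v\in V_g:g(v)\ge g(i)\}$, and $f=g-g(i)$ there. ∎

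**Algorithm 1 (DMPC with front packets).** Start with zero presumed trajectories and no packets in transit. At time $t$, each subsystem $j$ does the following.

1. For each $g\in\mathcal F^j$, add the entries labeled $g$ in the packets that have just become available. Call the sum $\eta^{j,g}_t\in(\mathbb R^\nu)^{\partial g}$.
2. Consider its *fresh responses*. One is $z_{(j,t)}$, with domain $V$. For each $g$ there is another, $\Lambda^g_t\eta^{j,g}_t$, with domain $V_g$ and boundary outputs $\eta^{j,g}_t$. Each has an output on every ordered link ending in its domain.
3. For $i\in\mathcal N^j$, obtain $\hat y^{ij}_t$ by adding to $\hat y^{ij}_{t-1}$ the outputs of all fresh responses on $(i,j)$. Solve (3) and apply the input.
4. For $i\in\mathcal N^j$ and $f\in\mathcal F^i$, take the fresh responses for which $j$ is the relay to $i$ and the front at $i$ is $f$. Send $i$ the sum of their outputs on $\partial f$, labeled $f$.

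Step 4 is well defined by Lemma 2(ii). Labels are fixed positions in a packet, and those that never occur on a link are omitted. The fresh responses need not be formed online. Only the matrix mapping $\xi^j_t$ and the $\eta^{j,g}_t$ to the sums in Steps 3 and 4 is stored, and it is computed offline.

**Lemma 3.** Let $L=(d_{\max}+1)^{10\beta+4}$. Then $|\mathcal F^i|\le3^L$, and $|\partial f|\le L$ for every $f\in\mathcal F^i$.

*Proof.* Let $f=f_{s,i}$ and $(a,b)\in\partial f$. Then $D(s,a)\le D(s,i)-1$, so $f(b)\in\{0,1\}$.

Put $h=\lfloor d(i,b)/2\rfloor$. Choose $v$ on a shortest $i$–$b$ path, at distance at least $h$ from both ends. Fastest routes from $s$ to $i$ and from $s$ to $b$ together contain an $i$–$b$ path. One of them therefore has a vertex $v'$ with $d(v,v')\le\beta$. This vertex is at least $h-\beta$ hops from the end of its route, so

$$
D(s,v')\le D(s,i)+1-(h-\beta).
$$

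An $i$–$b$ path inside $V_f$ also has a vertex $v''$ with $d(v,v'')\le\beta$. Hence

$$
D(s,i)\le D(s,v'')\le D(s,v')+4\beta.
$$

These inequalities give $h\le5\beta+1$, so $d(i,b)\le10\beta+3$. At most $L$ links have an end within this distance of $i$, and they include all boundary links.

Mark each of these links as not in the boundary, or as in the boundary with $f(b)=0$ or with $f(b)=1$. The marks determine $V_f$, which is the component of $i$ after the boundary links are deleted. They also determine $f$, because every route from $s$ into $V_f$ crosses the boundary:

$$
f(v)=\min_{(a,b)\in\partial f}\{f(b)+D(b,v)\}.
$$

There are at most $3^L$ markings. ∎

**Theorem 1.** Under Assumption 1, Algorithm 1 is an optimal linear protocol on every connected graph. Its width is at most $\max_i\sum_{f\in\mathcal F^i}|\partial f|$. Consequently $\kappa(\mathcal G)\le L3^L$.

*Proof.* We show by induction on $t$ that

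$$
\eta^{j,g}_t=\sum_{\substack{\sigma:\ s\ne j,\ f_{s,j}=g\\ \tau+D(s,j)=t}}(y^{ab}_\sigma)_{(a,b)\in\partial g}. \tag{7}
$$

Whenever (7) holds, Lemma 2(i) and linearity show that the fresh response labeled $g$ is the sum of the corresponding responses $z_\sigma$ on $V_g$.

Both sides of (7) vanish at $t=0$. Consider a source that reaches $i\ne s$ at time $t$. It has exactly one relay $j$, which it reached at time $t-\delta_{ij}$. By induction it contributed to exactly one fresh response of $j$ at that time. Step 4 added its outputs on $\partial f_{s,i}$ to the packet available to $i$ at time $t$. Every term in such a packet arises in this way, which proves (7).

Step 3 therefore produces (5), and Lemma 1 gives optimality. The width bound follows from Step 4 and Lemma 3. ∎

**Remark 1.** In the regulation problem of [1], the only news is the initial state. The decoupled constraints and terminal sets used there can be added to (3), with the packets unchanged. Feasibility at $t=0$ persists, because the previous plan remains feasible. All subsystems are in their terminal sets at time $T$ and can switch to the terminal law by the clock. Sufficiently small initial states activate no constraint, so the inputs are then those of Theorem 1. We make no optimality claim when a constraint is active.

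### B. Necessity of a Bounded Bottleneck Constant

The lower bounds use one *test problem*, placed on a connected subgraph $\mathcal H$ with Laplacian $\mathcal L$. Each vertex of $\mathcal H$ carries a scalar integrator $x_{t+1}=x_t+u_t$ with $x_0=0$. The cost is

$$
\sum_{v\in\mathcal H}\Big[\sum_t(u^v_t)^2+\Big(x^v_T-\sum_\tau\xi^v_\tau\Big)^2\Big]+q\sum_{\{a,b\}\in\mathcal H}(x^a_T-x^b_T)^2,\qquad q>0.
$$

Thus $\nu=1$. The news of selected *active* sources is standard Gaussian, and all other news is zero. Subsystems outside $\mathcal H$ are uncoupled but may still communicate.

Choose $T$ so that $n_v=T-\tau-D(s,v)\ge1$ for every active source and every $v\in\mathcal H$. In (4), vertex $v$ uses a constant input during its last $n_v$ steps. Minimizing over the terminal states shows that they equal $G_\sigma\xi_\sigma$, where

$$
G_\sigma=\big(I+\operatorname{diag}(1/n_v)+q\mathcal L\big)^{-1}e_s.
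$$

The inverted matrix is an irreducible nonsingular M-matrix, so all entries of $G_\sigma$ are positive. With $u^{i*}_{-1}=0$, Lemma 1 gives

$$
u^{i*}_t-u^{i*}_{t-1}=\frac1{T-t}\sum_{\sigma:\ \tau+D(s,i)=t}G_\sigma(i)\,\xi_\sigma. \tag{8}
$$

An optimal protocol satisfies (8) almost surely, and hence for all values of the active news by continuity. This gives a *dimension bound*. Suppose some inputs depend on the active news only through packets with $n$ entries in total, and the linear map from the news to these inputs has rank $\rho$. On a complement of its kernel, the packets define a continuous injection $\mathbb R^\rho\to\mathbb R^n$. By invariance of domain, $n\ge\rho$.

The next two lemmas give opposite obstructions. The first applies when a cut is large, and the second when it is small.

**Lemma 4.** Fix the delays. Let the path $\gamma$ be the unique fastest route between its ends, and let $e$ be one of its links. Suppose that $\mathcal G$ contains $K$ link-disjoint paths from the part of $\gamma$ before $e$ to the part after $e$. Then there is a problem with these delays for which every optimal protocol has width at least $K$.

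*Proof.* Every segment of $\gamma$ is the unique fastest route between its ends. For $v\in\gamma$, let $\phi(v)$ be its delay from the start of $\gamma$. Let the $l$th path join $a_l$ to $b_l$.

Place an independent test problem on each path, giving a subsystem several integrators if necessary. The paths share no link, so we still have $\nu=1$. The only active news in copy $l$ is $\xi_l$, observed by $a_l$ at time $\phi(a_l)$. By (8), the input of $b_l$ in that copy at time $\phi(b_l)$ is a positive multiple of $\xi_l$. The map from the news to these $K$ inputs thus has rank $K$.

Any chain of transmissions from an active source to one of these inputs must follow $\gamma$ without waiting. Writing $e=(c,c')$, it includes the packet sent from $c$ to $c'$ at time $\phi(c)$. The $K$ inputs therefore depend on the news only through that packet, and the dimension bound applies. ∎

**Lemma 5.** Let $0,1,\dots,\ell-1$ be an isometric cycle. Put $h=\lceil\ell/2\rceil$, and let $1\le m\le\lfloor\ell/2\rfloor-1$. If $c$ links of $\mathcal G$ separate

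$$
V_1=\{0,\dots,m-1\}\quad\text{from}\quad V_2=\{h-1,\dots,h+m-1\},
$$

then $\kappa_1(\mathcal G)\ge m/c$.

*Proof.* Place the test problem on the cycle, with unit delays. Activate the sources in $V_2$ at times $0,\dots,N$, and take $T=N+\ell+1$. Let $\Phi(q)$ map this news to the increments (8) for $i\in V_1$.

Let $\mu(s,i)\in\{1,2\}$ be the number of shortest $s$–$i$ paths in the cycle. For $t=\tau+d(s,i)$, the Neumann series in $q$ gives

$$
G_\sigma(i)=\mu(s,i)\,q^{t-\tau}\prod_{l=\tau}^{t}\frac{T-l}{T-l+1}+O(q^{t-\tau+1}).
$$

Here we used that the cycle is isometric. Apart from $\mu$, the leading term is a function of $t$ times a function of $\tau$. After its rows and columns are rescaled, $\Phi(q)$ therefore converges as $q\to0$ to the matrix

$$
\Phi_0\big((i,t),(s,\tau)\big)=\mu(s,i)\,\mathbf 1\{t=\tau+d(s,i)\}.
$$

For $0\le j<m$ and $0\le\tau<N$, subtract column $(h+j-1,\tau+1)$ of $\Phi_0$ from column $(h+j,\tau)$.

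- On rows with $i>j$, the two distances are $h+j-1-i$ and $h+j-i$. Both are below $\ell/2$, so the columns cancel.
- On rows with $i=j$, the difference, indexed by $t$, is $e_{\tau+h}$ if $\ell$ is even and $e_{\tau+h-1}-e_{\tau+h}$ if $\ell$ is odd. These vectors are independent as $\tau$ varies.

The differences form a block triangular matrix of rank $mN$. Hence $\operatorname{rank}\Phi(q)\ge mN$ for small $q>0$.

The vertices reachable from $V_1$ after the $c$ links are deleted have no active news. Under a protocol of width $k$, they receive at most $ckT$ numbers from outside. The dimension bound gives $mN\le c\,\kappa_1(\mathcal G)(N+\ell+1)$. Let $N\to\infty$. ∎

**Theorem 2.** For every connected graph, with $k=\kappa(\mathcal G)$ as in Definition 2,

$$
\beta(\mathcal G)\le(k-1)(3k^2+1)\le3k^3.
$$

*Proof.* *Step 1: small cuts.* Call a path $\gamma$ *taut* if the distance along it between any two distinct vertices $a,b$ is less than $2d(a,b)$. Give its links delay one and all other links delay two. Any excursion from $a$ to $b$ over other links takes at least $2d(a,b)$ steps, so it is strictly slower than following $\gamma$. Thus $\gamma$ is the unique fastest route between its ends.

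Lemma 4 and the edge form of Menger's theorem now give:

> $(*)$ If a taut path is split at any link, its two parts can be separated in $\mathcal G$ by deleting at most $k$ links.

In particular, $k\ge1$.

*Step 2: short isometric cycles.* Suppose an isometric cycle has length $\ell>6k^2+3$. Put $m=k^2+1$ and $h=\lceil\ell/2\rceil$. Then $m\le\lfloor\ell/2\rfloor-1$ and $3(h+m-1)<2\ell$.

Consider the arc $0,1,\dots,h+m-1$. Two of its vertices that are $n\ge1$ steps apart along it have distance $\min(n,\ell-n)>n/2$. The arc is therefore taut. Split it at the link $\{m-1,m\}$. By $(*)$, at most $k$ links separate the sets $V_1$ and $V_2$ of Lemma 5. That lemma gives $k\ge\kappa_1\ge m/k>k$, a contradiction.

Thus any two vertices of an isometric cycle are within distance $3k^2+1$.

*Step 3: bottlenecks.* Let $\gamma$ be a shortest path of positive length, let $v\in\gamma$, and let $P$ be any path with the same ends. Split $\gamma$ at a link $e$ incident to $v$. Shortest paths are taut. By $(*)$, some vertex set contains the first part of $\gamma$, avoids the second, and is left by a set $X$ of at most $k$ links. The only link of $\gamma$ in $X$ is $e$, and every cycle has an even number of links in $X$.

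Join two links of $X$ if they lie on a common isometric cycle. Let $X_1$ be the resulting connected class containing $e$. An isometric cycle has either all or none of its $X$-links in $X_1$, so it has an even number of links in $X_1$.

It follows that every closed walk uses $X_1$ an even number of times. Otherwise take a shortest closed walk with an odd count. It is a cycle, since a repeated vertex would split it into two shorter closed walks, one with an odd count. It is isometric, since a shortcut would split it in the same way. This contradicts the preceding paragraph.

Apply this to the closed walk formed by $\gamma$ and $P$. The path $P$ must contain a link of $X_1$. That link is connected to $e$ by a chain of at most $k-1$ isometric cycles. By Step 2, $P$ passes within distance $(k-1)(3k^2+1)$ of $v$. ∎

**Corollary 1.** For a family of connected graphs of bounded degree, $\kappa$ is bounded if and only if $\beta$ is bounded. If the family is closed under taking connected induced subgraphs, these conditions are also equivalent to boundedness of $\kappa_1$.

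*Proof.* The first statement combines Theorems 1 and 2. For the second, it remains to show that unbounded $\beta$ forces unbounded $\kappa_1$.

Let $R=\beta(\mathcal G)-1\ge1$. There is a shortest path $\gamma$ through a vertex $v$ whose ends are joined outside the ball of radius $R$ about $v$. Let $a,b$ be the two vertices of $\gamma$ at distance $R$ from $v$. Among the $a$–$b$ paths whose interiors avoid the ball, take one of least length. Its interior is not adjacent to the interior of the segment of $\gamma$ from $a$ to $b$. The two paths therefore form an induced cycle of length $\ell\ge2R+2$.

This ring belongs to the family. Lemma 5 with $c=2$ shows that its value of $\kappa_1$ is at least $R/2$. ∎

**Remark 2.** These lower bounds concern exact optimality, and the loss in a given test problem may be small. For affine protocols, however, the obstruction in Lemma 4 can cause an unbounded cost ratio. In copy $l$, set $q=1$, keep the reference penalty only at $a_l$, weight the inputs by $\varepsilon$, and let the input of $b_l$ act only at time $\phi(b_l)$. Call that input $u_l$. The optimal cost is $O(\varepsilon)$. By Cauchy–Schwarz along each path, every protocol has $J\ge M^{-1}\sum_l(u_l-\xi_l)^2$. If the protocol is affine with width $k<K$, then $\xi\mapsto u$ has rank at most $k$, so $\mathbb EJ\ge(K-k)/M$.

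### C. Exchange of Plans Alone

We now return to the packets used in [1]. In a *plan-exchange scheme*, all delays are one, and each subsystem solves (3) and broadcasts only its plan $p^i_t$. Its presumed trajectories may be arbitrary measurable functions of its own news and its neighbors' earlier plans.

**Theorem 3.** Every unit-delay problem on $\mathcal G$ satisfying Assumption 1 has an optimal plan-exchange scheme if and only if $\beta(\mathcal G)=0$.

*Proof.* *Sufficiency.* Every block $\mathcal K$ is complete. For $j\in\mathcal K$, let $V_{\mathcal K,j}$ be the component of $j$ after the links of $\mathcal K$ are deleted. These sets partition $V$.

Let $s\in V_{\mathcal K,j}$ and $i\in\mathcal K\setminus\{j\}$. The relay of $s$ to $i$ is $j$, and $f_{s,i}$ is the function $d(j,\cdot)-1$ on $V\setminus V_{\mathcal K,j}$. All its boundary links start at $j$. By Lemma 2(i), there are matrices $\Gamma^{ij}_t$, independent of $s$, with $z^i_\sigma=\Gamma^{ij}_tz^j_\sigma$ whenever $\tau+d(s,j)=t$.

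Let $\Delta^{\mathcal K,j}_t$ be the sum of $z^j_\sigma$ over the sources in $V_{\mathcal K,j}$ that reach $j$ at time $t$. By Lemma 1,

$$
\Delta^{\mathcal K,j}_t=p^j_t-p^j_{t-1}-\sum_{v\in\mathcal K\setminus\{j\}}\Gamma^{jv}_{t-1}\Delta^{\mathcal K,v}_{t-1}, \tag{9}
$$

where all terms indexed by time $-1$ are zero. Each member of $\mathcal K$ hears all plans in $\mathcal K$, so it can evaluate (9) recursively at time $t+1$. The packet of Algorithm 1 from $j$ to $i$ is $(C_{jv}\Delta^{\mathcal K,j}_t)_{v\in\mathcal K\setminus\{j\}}$. The plans thus determine all packets, and Theorem 1 applies.

*Necessity.* Use the test problem on $\mathcal G$, with all sources at times $0,\dots,M$ active and $T>2M$. A minimizer of (3) has constant future inputs, whatever the presumed trajectories are. Hence $p^j_t$ is determined by $u^j_0,\dots,u^j_t$.

If an optimal scheme exists, then $u^{i*}_M$ is a function of the news of $i$ and of the inputs $u^{j*}_t$ with $j\in\mathcal N^i$ and $t<M$. These variables are jointly Gaussian, so the function can be taken to be linear.

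For $s\ne i$, put

$$
\sigma(s)=(s,M-d(s,i)),\qquad N_s=\{j\in\mathcal N^i:d(s,j)=d(s,i)-1\}.
$$

Among the arguments of that linear function, $\xi_{\sigma(s)}$ occurs only in $u^{j*}_{M-1}$ with $j\in N_s$. Comparing coefficients using (8) gives numbers $\alpha_j$, independent of $s$, such that

$$
G_{\sigma(s)}(i)=\sum_{j\in N_s}\alpha_jG_{\sigma(s)}(j).
$$

Taking $s=j$ gives $\alpha_j=G_{\sigma(j)}(i)/G_{\sigma(j)}(j)$. Let $T\to\infty$. With $W=(I+q\mathcal L)^{-1}$, we obtain for every $q>0$

$$
W_{is}=\sum_{j\in N_s}\frac{W_{ij}W_{js}}{W_{jj}}. \tag{10}
$$

As $q\to\infty$, every entry of $W$ tends to $1/M$. Hence $N_s$ consists of a single vertex $j$.

If $s\ne j$, then $W_{is}-W_{ij}W_{js}/W_{jj}$ is the $(i,s)$ entry of the inverse of the matrix obtained from $I+q\mathcal L$ by deleting row and column $j$. This entry is positive if $i$ and $s$ are connected in $\mathcal G-j$. By (10) it is zero, so $j$ separates $s$ from $i$.

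Thus every interior vertex of a shortest path separates the start from the next vertex, and hence from the end. This says that $\beta=0$. ∎

**Remark 3.** By (9), the information in a plan is its mismatch with the previous plan, less the reaction that the neighbors could predict. Optimal coordination is therefore carried by the plan revisions that compatibility constraints restrict.

## IV. Examples

*Strings and rings.* On a tree, each ordered link carries one front with one boundary link, so $\kappa=1$. On a ring of $M\ge4$ subsystems, each vertex has at most $M-1$ fronts, each with two boundary links. Theorem 1 and Lemma 5 give

$$
\tfrac12\big(\lfloor M/2\rfloor-1\big)\le\kappa_1\le\kappa\le2(M-1).
$$

Adding one link to a string thus raises the required width from one to $\Theta(M)$. The lower bound uses identical integrators and uniform weights.

*Platoons.* Suppose each vehicle communicates with $r$ vehicles on either side. Then $\beta\le1$. With unit delays, a link carries the sender's own front, which has at most $2r$ boundary links. It also carries at most $r$ fronts whose domains are half-lines, each with at most $r(r+1)/2$ boundary links. Width $2r+r^2(r+1)/2$ therefore suffices for every platoon length.

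A rectangular formation with $w$ lanes has $\beta\le w-1$, since every path visits each column between its ends. Its required width is also bounded independently of its length.

*Square formations.* In the $n\times n$ lattice with unit delays, the top row is a unique shortest path. Its two halves are joined by $\lfloor n/2\rfloor$ disjoint nested U-shaped paths. Lemma 4 gives $\kappa_1\ge\lfloor n/2\rfloor$. By Remark 2, narrower affine protocols have no finite worst-case cost ratio.

*Exponentially large packets.* Join the roots of two complete binary trees of depth $h$. Join corresponding leaves by separate paths of length $2h+2$, and use unit delays. The maximum degree is three. Place a test problem on each path, with one active source at its leaf in the first tree at time zero, and take $T=2h+2$.

By time $2h+1$, the opposite leaves can learn this news only through the packet crossing between the roots at time $h$. The dimension bound requires $2^h$ entries in that packet. A complete state and input trajectory has only $4h+5$.

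## V. Conclusions

For unconstrained linear-quadratic networks of bounded degree with link delays of one or two steps, exact optimality with a bounded number of coupled-output trajectories per packet is always attainable precisely on quasi-trees. There it is attained by non-iterative DMPC with suitable presumed trajectories. On other families, no continuous protocol of bounded width attains it for all problems. With unit delays, plans alone suffice precisely on graphs whose blocks are complete.

The general upper and lower bounds on $\kappa$ are far apart. It also remains open whether the dichotomy holds for unit delays in families that are not closed under removal of subsystems.
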